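\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P^1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\operatorname{Leb}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Posterior convergence beyond almost additivity]
{Bayes posterior convergence beyond almost additivity:
$C^\infty$ versus $C^r$ families of $SL(2,\R)$ cocycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

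\begin{document}

\begin{abstract}
Lopes, Lopes and Varandas studied Gibbs posterior measures for almost additive
loss functions, such as the logarithm of the norm of a product of matrices that
preserve a cone. We ask what remains true without the cone. The loss is
$\beta\log\|A^n_\theta(y)\|$, where $A_\theta$ is an irreducible, locally
constant $SL(2,\R)$ cocycle, $\theta$ ranges over a box with a continuous
positive prior density, and $y$ is sampled from a Gibbs measure on a full shift.
If $\theta\mapsto A_\theta$ is $C^\infty$ and $\beta\le1$, we prove that the
posterior concentrates, at an explicit exponential rate, on the minimizers of
$\beta$ times the Lyapunov exponent. Examples with coin-tossing data show that
both conditions are needed. For every finite $r$ and every $\beta\in(0,1]$ there
is a $C^r$ family, and for every $\beta>1$ there is a $C^\infty$ family, whose
posterior leaves a neighborhood of the unique minimizer exponentially fast.
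\end{abstract}

\maketitle

\section{Introduction and statement of the main results}

\subsection{Bayesian inference and non-additive losses}

In Gibbs posterior inference \cite{BHW} the weight of a parameter $\theta$ is
multiplied by $e^{-\ell_n}$, where $\ell_n$ is the loss that $\theta$ incurs on a
sample of size $n$. One hopes that the resulting measures concentrate where the
loss per observation is asymptotically smallest. For samples produced by a
dynamical system, McGoff, Mukherjee and Nobel \cite{MMN} proved a theorem of this
kind for additive losses, and Su and Mukherjee \cite{SM} gave an approach by large
deviations.

Many dynamical quantities are not Birkhoff averages. This led Lopes, Lopes and
Varandas \cite{LLV} to losses that are almost additive, that is, additive up to a
bounded error. Their motivating case is the Lyapunov exponent. In
\cite[Example 2.6]{LLV} they select a parameter by means of the norm of a product
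of $SL(2,\R)$ matrices, and an invariant cone makes the logarithm of this norm
almost additive. Without a cone the logarithm is only sub-additive. Two halves of
a long product may then cancel, so a bad parameter may fit the sample extremely
well. Such parameters have exponentially small prior mass and exponentially large
weight. It is not clear which effect prevails.

We show that the answer depends on the learning rate, which is the constant in
front of the loss, and also on whether the model is infinitely or only finitely
differentiable in the parameter. For irreducible $C^\infty$ families over Gibbs
data, with any number of parameters, all learning rates up to $1$ are safe, and
$1$ is the best constant. For $C^r$ families no positive learning rate is safe
throughout the class, however large $r$ is.

The closest work on the dynamical side is that of Gorodetski and Kleptsyn
\cite{GK}. They consider independent data and one-parameter families that turn all
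directions in the same sense. Outside the uniformly hyperbolic region they find a
dense set of parameters with zero lower growth rate, and they describe the
cancellations in finite products. In physics these cancellations are Azbel's
resonances \cite{Az}. Integrals over the energy of negative powers of norms also
occur in the study of conductance \cite{BJLP}. Our positive result needs no
monotonicity or transversality assumption.

On the statistical side, it is known that a large learning rate can spoil
consistency \cite{Gr}. Mildner \cite[Theorem 3.4]{Mi} recently proved consistency
for general non-additive losses under abstract hypotheses. The main one says,
roughly, that the parameters whose loss falls $nu$ below its asymptotic value have
prior mass $O(e^{-pnu})$ for some $p>1$. For matrix products, an estimate of this
type is precisely what has to be proved. It is \eqref{eq:sublevel} below.

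\subsection{Gibbs posterior inference}

We use the framework of \cite{MMN,LLV}. Our losses do not involve the hidden
variable of those papers, so we omit it.

\subsubsection*{Observed system}
Let $\sigma$ be the full shift on the space $\Omega$ of sequences
$y=(y_1,y_2,\dots)$ over a finite alphabet. Write $[u]$ for the cylinder of a word
$u$. The sample is drawn from a fully supported $\sigma$-invariant probability
measure $\nu$ such that, for some $K\ge1$ and all words $u,v$,
\begin{equation}\tag{G}\label{G}
K^{-1}\,\nu[u]\,\nu[v]\le\nu[uv]\le K\,\nu[u]\,\nu[v].
\end{equation}
Such measures are called quasi-Bernoulli, and they are ergodic. They include the
Gibbs measures of all Lipschitz potentials (cf.\ \cite[Lemma 3.3]{LLV}).

\subsubsection*{Model families}
The parameter space $\Theta\subset\R^k$ is a product of $k$ non-degenerate compact
intervals. As in Hypothesis A of \cite{LLV}, the prior $\Pi_0$ has a continuous and
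strictly positive density. A \emph{family} $A$ assigns to each letter $i$ a
continuous map $\Theta\ni\theta\mapsto A_\theta(i)\in SL(2,\R)$. It is
\emph{irreducible} if, for each $\theta$, no line is invariant under all the
matrices $A_\theta(i)$. Put
\[
A^n_\theta(y)=A_\theta(y_n)\cdots A_\theta(y_1),\qquad
\lambda(\theta)=\inf_{n\ge1}\frac1n\int\log\|A^n_\theta\|\,d\nu .
\]
By Kingman's theorem, for each fixed $\theta$ we have
$\frac1n\log\|A^n_\theta(y)\|\to\lambda(\theta)$ for $\nu$-almost every $y$. For
irreducible families $\lambda$ is continuous (Lemma~\ref{le:ld}).

\subsubsection*{Loss functions and posterior measures}
Given a learning rate $\beta\in\R$, the loss is
$\ell_n(\theta,y)=\beta\log\|A^n_\theta(y)\|$. The posterior measures are
\[
\Pi^\beta_n(U\mid y)=\frac{Z^\beta_n(U,y)}{Z^\beta_n(\Theta,y)},
\qquad\text{where}\quad
Z^\beta_n(U,y)=\int_U\|A^n_\theta(y)\|^{-\beta}\,d\Pi_0(\theta).
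\]
The value $\beta=-1$ is the one used in \cite[Example 2.6]{LLV} to look for the
largest exponent. For $\beta>0$ the loss is sub-additive, and one looks for the
smallest exponent. There are two natural questions.
\begin{itemize}
\item[$\circ$] For which $\beta$ does the posterior find the minimizers of
$\beta\lambda$, and how fast?
\item[$\circ$] How much regularity in $\theta$ does this require?
\end{itemize}

We answer them in the next subsection. Section~\ref{sec:ex} contains examples,
Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:proofs} proves the
three theorems.

\subsection{Main results}

The assumptions above on $\nu$, $\Theta$ and $\Pi_0$ are in force throughout this
subsection.

\begin{maintheorem}\label{thm:A}
Let $A$ be an irreducible $C^\infty$ family. For $\nu$-almost every $y$, every
$\beta\le1$ and every non-empty relatively open set $U\subset\Theta$,
\begin{equation}\label{eq:ldp}
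\lim_{n\to\infty}\frac1n\log\Pi^\beta_n(U\mid y)
=-\Big(\inf_U\beta\lambda-\min_\Theta\beta\lambda\Big).
\end{equation}
If the irreducible family $A$ is only Lipschitz, and $\lambda>0$ on $\Theta$, then
there is $b=b(A,\nu)>0$ such that the same holds for every $\beta\le b$.
\end{maintheorem}

In particular, the posterior mass outside any neighborhood of the minimizers of
$\beta\lambda$ decays exponentially. The case $\beta\le0$ follows from standard
upper bounds on norms, so the content of the theorem lies in $\beta>0$. For
irreducible $C^\infty$ families the proof shows that, for almost every $y$ and all
$t>0$,
\begin{equation}\label{eq:sublevel}
\Leb\big\{\theta\in\Theta:\ \|A^n_\theta(y)\|\le e^{(\lambda(\theta)-t)n}\big\}
\le e^{-tn+o(n)} .
\end{equation}
The exponent on the right does not depend on the family, on $\nu$, or on the
number of parameters.

The next two theorems show how far this can be improved. In both, $\nu$ is the
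$(\frac12,\frac12)$ Bernoulli measure on $\{0,1\}^{\mathbb N}$, $\Theta$ is an
interval and $\Pi_0$ is uniform.

\begin{maintheorem}\label{thm:B}
Let $r\ge1$ be an integer and let $0<\beta_0\le1$. There is an injective,
irreducible $C^r$ family whose exponent $\lambda$ is positive and has a unique
minimizer $\theta_0$, such that
\[
\limsup_{n\to\infty}\frac1n\log
\Pi^\beta_n\big(\{\theta:\lambda(\theta)\le2\lambda(\theta_0)\}\mid y\big)<0
\]
for $\nu$-almost every $y$ and every $\beta\in[\beta_0,1]$.
\end{maintheorem}

Thus the constant $b$ of Theorem~\ref{thm:A} has no positive lower bound over the
class of $C^r$ families, whereas it can be taken equal to $1$ for all $C^\infty$
families. The value $1$ is optimal.

\begin{maintheorem}\label{thm:C}
Let $\beta_0>1$. There are an injective, irreducible $C^\infty$ family whose
exponent $\lambda$ is positive and has a unique minimizer $\theta_0$, and a
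neighborhood $U$ of $\theta_0$, such that
\[
\limsup_{n\to\infty}\frac1n\log\Pi^\beta_n(U\mid y)<0
\]
for $\nu$-almost every $y$ and every $\beta\ge\beta_0$.
\end{maintheorem}

Let us describe the proof of Theorem~\ref{thm:A}. As in the fractional moment
method \cite{AM}, the constant $1$ comes from the integrability of $|x|^{-\beta}$
near $0$. That method averages over absolutely continuous randomness. Here the
letters take finitely many values, so the averaging has to come from the
parameter.

We cut the sample into a bounded number of long blocks, and we cut $\Theta$ into
small boxes. On one box, consider the distribution, under the current posterior,
of the direction of the vector that enters the next block. Following an idea of
Yomdin \cite{Yo}, we use infinite smoothness to replace this vector by a
polynomial in $\theta$ of bounded degree. Then o-minimality shows that the
distribution has a moderate density away from a few short arcs. The next block is
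unlikely to contract a direction in those arcs. The degree affects the number of
arcs, but not the exponential rate of this probability, and this is what allows a
union bound over all boxes.

For Theorems~\ref{thm:B} and \ref{thm:C} we produce cancellations from Anderson
localization. We place them on a fixed set of small dimension, which can be made
the set of critical values of a $C^r$ map, in the spirit of Whitney \cite{Wh}.

\section{Examples}\label{sec:ex}

We write $R_\phi$ for the rotation by the angle $\phi$.

\begin{example}
Let $M=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and
$A_\theta(i)=MR_{\theta_i}$ for $i=1,2$. This is the family of
\cite[Example 2.6]{LLV}, where both angles are small. Take instead any box
$\Theta\subset\{0<\theta_1-\theta_2<\pi\}$. The matrix
$A_\theta(2)^{-1}A_\theta(1)=R_{\theta_1-\theta_2}$ preserves no line, so
Theorem~\ref{thm:A} applies.

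The loss need not be almost additive. At $\theta=(\pi/2,0)$ we have
\[
A_\theta(2)^{m-1}A_\theta(1)A_\theta(2)^m=M^mR_{\pi/2}M^m=R_{\pi/2}.
\]
So periodic measures with zero exponent accumulate on a fixed point with positive
exponent. The sequence $\log\|A_\theta^n\|$ is therefore not even asymptotically
additive, and Cuneo's reduction to additive potentials \cite{Cu} is not available.
\end{example}

\begin{example}
Let $D=\operatorname{diag}(T,T^{-1})$ with $T$ large, and let
$B_\theta=DR_{\pi/2+\theta^j}D$ for $\theta\in[0,1]$ and an integer $j\ge1$. Then
$\|B_\theta\|\asymp\max\{1,T^2\theta^j\}$, and for positive $\beta\ne1/j$,
\[
\int_0^1\|B_\theta\|^{-\beta}\,d\theta\asymp T^{-2\min\{\beta,1/j\}} .
\]
A cancellation of order $j$ thus dominates the integral as soon as $\beta>1/j$.
Smoothness alone cannot explain the constant $1$ in Theorem~\ref{thm:A}. The
randomness of the sample has to be used as well.
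\end{example}

\begin{example}\label{ex:S}
This is the family behind Theorems~\ref{thm:B} and \ref{thm:C}. Let $\nu$ be the
$(\frac12,\frac12)$ Bernoulli measure. For $E\in\R$, $V\ge0$ and $i\in\{0,1\}$ put
\[
S(z)=\begin{pmatrix}z&-1\\1&0\end{pmatrix},\qquad S_{E,V}(i)=S(E+Vi),
\]
and let $L(E,V)$ be the Lyapunov exponent.

For $V>0$ the pair is irreducible. Indeed, a common invariant line is invariant
under the difference $\operatorname{diag}(V,0)$, so it is a coordinate axis, and
$S(z)$ preserves neither axis. Hence $L$ is continuous on $\{V>0\}$. It is upper
semicontinuous on $\{V\ge0\}$, being an infimum of continuous functions, and
$L(2,0)=0$ because $S(2)$ is parabolic.

For each $V>0$ fix an injective $C^\infty$ curve
$\gamma_V:(-\infty,4)\to\R\times(0,\infty)$ such that $\gamma_V(t)=(t,V)$ for
$t\le3$, the first coordinate of $\gamma_V(t)$ exceeds $2$ for $t>2$, and
$\gamma_V(t)\to(2,0)$ as $t\to4$. Then
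\begin{equation}\label{eq:curve}
L\circ\gamma_V\ \text{is continuous and tends to $0$ as }t\to4 .
\end{equation}

Finally, no cancellation occurs when $z_1,\dots,z_n\ge2$. In that case
\begin{equation}\label{eq:cone}
S(z_n)\cdots S(z_1)e_1=(x_1\cdots x_n,\ x_1\cdots x_{n-1}),
\end{equation}
where $x_1=z_1$ and $x_j=z_j-1/x_{j-1}$. By induction $x_j\ge z_j-1\ge1$, and $x_j$
is non-decreasing in each $z_i$.
\end{example}

\begin{example}
The observed system in \cite[Theorem B]{LLV} is an arbitrary ergodic one.
Theorem~\ref{thm:A} does not extend to that generality for any $\beta>0$. We use
the periodic approximation argument of \cite{AS}.

Let the observed system be the rotation $y\mapsto y+\omega$ of $\R/\Z$, where
$\omega$ is irrational and lies within $e^{-d^3}$ of a fraction with denominator
$d$, for infinitely many $d$. Consider the cocycle $S(E+V(1+\cos2\pi y))$ with
$(E,V)=\gamma_4(\theta)$. By Herman's inequality \cite{He} its exponent is at least
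$\log(V/2)$, so $\lambda(\theta)\ge\log2$ for $\theta\le3$. By upper semicontinuity
there is $\theta_0\in(3,4)$ with $\lambda(\theta_0)<\log2$. Take
$\Theta=[-10,\theta_0]$ with the uniform prior, and $U=(3,\theta_0]$. Every
parameter with exponent below $\log 2$ lies in $U$. By \eqref{eq:cone},
$Z_n^\beta(U,y)$ is exponentially small for each $\beta>0$.

Now replace $\omega$ by one of the fractions. By Floquet theory, the trace of the
product over one period $d$ vanishes at some $E\in[-10,2]$. Its derivative in $E$
is at most $e^{Cd}$, so it lies in $[-2,2]$ on an interval of length $e^{-Cd}$. On
that interval the Cayley--Hamilton theorem bounds the product of length $n=d^2$ by
$2de^{Cd}$. Returning to $\omega$ changes this product by at most $e^{Cd^2-d^3}$.
Hence $Z_n^\beta(\Theta,y)\ge e^{-O(\sqrt n)}$. So $\Pi_n^\beta(U\mid y)\to0$ along
these values of $n$, for every $y$ and every $\beta>0$.
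\end{example}

\section{Preliminaries}\label{sec:pre}

Given a family $A$, fix $\Lambda\ge1$ with $\|A_\theta(i)\|\le e^\Lambda$ for all
$\theta$ and $i$. Then $0\le\lambda\le\Lambda$, $\|A^n_\theta\|\ge1$, and
$e^{-\Lambda n}|v|\le|A^n_\theta v|\le e^{\Lambda n}|v|$ for $v\in\R^2$. We identify
the projective line $\PP$ with $\R/\pi\Z$, represent its points by unit vectors
$\xi$, and write $d\xi$ for arc length.

\subsection{Large deviations}

For independent data the two lemmas of this subsection are classical (see
\cite{BL,DK} and \cite[Section 2]{GK}). We prove them under \eqref{G}. That
condition gives, for every word $u$ and every Borel set $B\subset\Omega$,
\begin{equation}\label{eq:cond}
K^{-1}\nu(B)\le\nu\big(\sigma^{-|u|}B\mid[u]\big)\le K\nu(B).
\end{equation}
We also use the following union bound. Suppose that $N$ events are adapted to a
filtration, and that each has conditional probability at most $p\le1$ given the
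past. Then
\begin{equation}\label{eq:count}
\nu(\text{at least $\eps N$ of them occur})\le2^Np^{\eps N}.
\end{equation}

\begin{lemma}\label{le:ld}
Let $A$ be an irreducible family. Then $\lambda$ is continuous. For each $\eps>0$
there are $C,c>0$ such that, for all $n$,
\begin{enumerate}
\item[(a)] $\nu\big(|A^n_\theta\xi|\le e^{(\lambda(\theta)-\eps)n}\big)\le Ce^{-cn}$
for all $\theta\in\Theta$ and $\xi\in\PP$;
\item[(b)] $\nu\big(\|A^n_\theta\|\ge e^{(\lambda(\theta)+\eps)n}
\text{ for some }\theta\in\Theta\big)\le Ce^{-cn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\theta_*$ and put $\lambda_*=\lambda(\theta_*)$. We first show that
$\frac1m\log|A^m_{\theta_*}\xi|\to\lambda_*$ in measure, uniformly in $\xi$. If
$\lambda_*=0$, this follows from $\|B\|^{-1}\le|B\xi|\le\|B\|$ for $B\in SL(2,\R)$.

Let $\lambda_*>0$. By Oseledets' theorem the most contracted direction $s_m(y)$ of
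$A^m_{\theta_*}(y)$ converges almost surely to a direction $s(y)$, and
$A_{\theta_*}(y_1)s(y)=s(\sigma y)$. Since
$|A^m_{\theta_*}\xi|\ge\|A^m_{\theta_*}\|\,|\sin\angle(\xi,s_m)|$, it is enough to
show that the law of $s$ has no atoms. Suppose that $\nu(s=\xi)>0$. By martingale
convergence there are words $u$ with $\nu(s\ne\xi\mid[u])$ arbitrarily small. If
$\xi_u$ is the image of $\xi$ under the product along $u$, then \eqref{eq:cond}
gives $\nu(s\ne\xi_u)\le K\nu(s\ne\xi\mid[u])$. So the law of $s$ has atoms of mass
arbitrarily close to $1$, and it is a Dirac measure. Its atom is invariant under
every $A_{\theta_*}(i)$, a contradiction.

Given $\eps\in(0,1)$, choose $p$ with $2p^\eps\le\frac12$. Choose $m$ so that the
event $\|A^m_{\theta_*}\|\ge e^{(\lambda_*+\eps)m}$, and each of the events
$|A^m_{\theta_*}\xi|\le e^{(\lambda_*-\eps)m}$, has measure at most $p/K$. Let $U$
be a neighborhood of $\theta_*$ on which
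$e^{-\eps m}\le|A^m_\theta(y)\xi|/|A^m_{\theta_*}(y)\xi|\le e^{\eps m}$ for all $y$
and $\xi$.

Cut $y_1\dots y_n$ into blocks of length $m$. For fixed $\theta$ and $\xi$, the
direction that enters a block depends only on earlier blocks. By \eqref{eq:cond}
and \eqref{eq:count}, for large $n$ each of the inequalities
\[
\sup_{\theta\in U}\frac1n\log\|A^n_\theta\|\le\lambda_*+5\Lambda\eps,
\qquad
\frac1n\log|A^n_\theta\xi|\ge\lambda_*-5\Lambda\eps
\quad(\theta\in U\text{ and }\xi\text{ fixed})
\]
fails with probability at most $2^{-\lfloor n/m\rfloor}$. In particular
$|\lambda-\lambda_*|\le5\Lambda\eps$ on $U$, so $\lambda$ is continuous. Covering
$\Theta$ by finitely many such sets $U$ gives (a) and (b), with $11\Lambda\eps$ in
place of $\eps$.
\end{proof}

\begin{lemma}\label{le:nc}
Let $A$ be an irreducible family and let $a>0$. There are $C,\alpha>0$ such that
\[
\nu\big(\|A^n_\theta\|\ge t\,|A^n_\theta\xi|\big)\le Ct^{-\alpha}
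\]
whenever $\lambda(\theta)\ge a$, $\xi\in\PP$, $n\ge1$ and $t\ge1$.
\end{lemma}

\begin{proof}
Write $v^\perp=R_{\pi/2}v$ and $\xi_j=A^j_\theta\xi$. As the determinant is $1$, we
have $A^j_\theta\xi^\perp=t_j\xi_j+|\xi_j|^{-2}\xi_j^\perp$ for some real numbers
$t_j$, with $t_0=0$. Apply the next matrix and take the component along
$\xi_{j+1}$. This gives
$|t_{j+1}-t_j|\le e^\Lambda|\xi_j|^{-1}|\xi_{j+1}|^{-1}\le e^{2\Lambda}|\xi_j|^{-2}$.
Hence
\[
\frac{\|A^n_\theta\|}{|\xi_n|}\le1+|t_n|+|\xi_n|^{-2}
\le2e^{2\Lambda}\sum_{j=0}^n|\xi_j|^{-2}.
\]
By Lemma~\ref{le:ld}(a), outside a set of measure $Ce^{-cm}$ we have
$|\xi_j|\ge e^{aj/2}$ for all $j\ge m$. Since always $|\xi_j|\ge e^{-\Lambda j}$,
the right-hand side is then at most $C_ae^{2\Lambda m}$. For large $t$, take the
largest $m$ with $C_ae^{2\Lambda m}<t$. Bounded $t$ is covered by enlarging $C$.
\end{proof}

\subsection{Polynomial images of Lebesgue measure}

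We need two facts from tame geometry.
\begin{itemize}
\item[$\circ$] If $X\subset\R^l\times[0,1]^k$ is globally subanalytic, then the
volume of its fiber over $z\in\R^l$ is a function of $z$ definable in the structure
$\R_{\mathrm{an},\exp}$ \cite{CLR}.
\item[$\circ$] This structure is o-minimal \cite{DM}. Hence a definable function of
one variable is $C^1$ outside a finite set, and the members of a definable family
of subsets of $\R$ have a bounded number of connected components
\cite[Chapters 3 and 7]{vdD}.
\end{itemize}

\begin{lemma}\label{le:tame}
Let $Q\subset\R^k$ be a box and let $T,H\ge1$. Let $p:\R^k\to\R^2$ be a polynomial
map of degree at most $N$ with $e^{-T}\le|p|\le e^T$ on $Q$. Let $\mathfrak m$ be
the image of the measure $|p(\theta)|^{-1}d\theta$ on $Q$ under
$\theta\mapsto[p(\theta)]\in\PP$. Then there is a set $X\subset\PP$ with at most
$C(k,N)\,T$ points such that
\[
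\mathfrak m\le2H\,\mathfrak m(\PP)\,d\xi
\qquad\text{on }\{\xi:\operatorname{dist}(\xi,X)>1/H\}.
\]
\end{lemma}

\begin{proof}
After an affine change of variables, $Q=[0,1]^k$. For $a>0$ and $0<t<\pi$ let
\[
Q_a=\{\theta\in Q:a\le|p(\theta)|<2a\},\qquad
F_a(t)=\Leb\{\theta\in Q_a:[p(\theta)]\in[0,t]\}.
\]
These sets are given by semialgebraic conditions on $\theta$, $a$, $\cos t$,
$\sin t$ and the coefficients of $p$. So $F_a(t)$ and $\Leb(Q_a)$ are definable
functions of $t$, $a$ and the coefficients.

Let $\mathcal B_a$ be the set of $t\in(0,\pi)$ such that either $F_a$ is not $C^1$
near $t$, or $F_a'(t)>H\Leb(Q_a)$. These sets form a definable family, with $H$ as
one more parameter. So $\mathcal B_a$ has at most $C(k,N)$ components. Its length
is at most $1/H$, because $F_a$ is non-decreasing and bounded by $\Leb(Q_a)$. Let
$X_a$ consist of $0$ and the endpoints of the components. At distance more than
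$1/H$ from $X_a$, the image of $\Leb|_{Q_a}$ has a density bounded by
$H\Leb(Q_a)$.

Now let $a$ run over the $O(T)$ powers of $2$ for which $Q_a\neq\emptyset$, and put
$X=\bigcup_aX_a$. At distance more than $1/H$ from $X$, the measure $\mathfrak m$
has a density bounded by $H\sum_aa^{-1}\Leb(Q_a)\le2H\,\mathfrak m(\PP)$.
\end{proof}

\subsection{Cancellations on a set of small dimension}

We use the notation of Example~\ref{ex:S}, and extend the Bernoulli measure to
$\{0,1\}^\Z$. Consider on $\ell^2(\Z)$ the operator
\[
(\mathcal H_y\psi)(j)=\psi(j+1)+\psi(j-1)-Vy_j\psi(j).
\]
With $\Psi_j=(\psi(j+1),\psi(j))$, the equation $\mathcal H_y\psi=E\psi$ reads
$\Psi_j=S_{E,V}(y_j)\Psi_{j-1}$. We quote the localization theorem of Carmona,
Klein and Martinelli \cite{CKM}, in the form with the exact decay rate that can be
found in \cite{B+} and \cite[Section 1.3]{GK}.

\begin{theorem}\label{th:loc}
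Let $V>0$. Then $L(E,V)>0$ for all $E$. For almost every $y$, the operator
$\mathcal H_y$ has pure point spectrum, its spectrum contains $[-2,2]$, and every
eigenfunction with eigenvalue $E$ satisfies
$\frac1{|j|}\log|\Psi_j|\to-L(E,V)$ as $|j|\to\infty$.
\end{theorem}

The dimension count in the next proof is the one used in \cite{MM} to show that
the density of states is singular at large coupling.

\begin{proposition}\label{pr:res}
Let $V,a,\eps>0$. Let $I\subset[-2,2]$ be a non-degenerate compact interval on
which $a<L(\cdot,V)<a+\eps$. There is a non-empty compact set $\Sigma\subset I$, of
upper box dimension at most $(2\log2)/a$, with the following property. For
$\nu$-almost every $y$ and all large $n$, there is $E_n\in\Sigma$ such that
\[
\|S^n_{E,V}(y)\|\le e^{2\eps n}
\qquad\text{for all $E\in I$ with }|E-E_n|\le e^{-an}.
\]
\end{proposition}

\begin{proof}
Given $C>0$, consider the pairs $(y,E)\in\{0,1\}^\Z\times I$ for which
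$\mathcal H_y\psi=E\psi$ has a real solution with $|\Psi_0|=1$ and
$|\Psi_j|\le Ce^{-a|j|}$ for all $j$. They form a compact set. Let $Y$ and $\Sigma$
be its two projections. By Theorem~\ref{th:loc}, almost every $\mathcal H_y$ has an
eigenvalue in $I$, and we can fix $C$ so large that $Y$ has positive measure.

Restrict such a solution to $[-j,j]$, where $j\ge1$. We get a vector of norm at
least $1$ that solves the eigenvalue equation of the restricted operator up to an
error $2Ce^{-aj}$. That operator is symmetric, so it has an eigenvalue within
$2Ce^{-aj}$ of $E$. There are $2^{2j+1}$ restricted operators. Thus $\Sigma$ is
covered by $(2j+1)2^{2j+1}$ intervals of length $4Ce^{-aj}$, which gives the bound
on its dimension.

Next, for almost every $y$ and all large $n$,
\begin{equation}\label{eq:up}
\|S^{j-i}_{E,V}(\sigma^iy)\|\le e^{(a+\eps)(j-i)+\Lambda\sqrt n}
\qquad(E\in I,\ 0\le i\le j\le n).
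\end{equation}
This is trivial for $j-i\le\sqrt n$. For the other pairs it follows from
Lemma~\ref{le:ld}(b) and the Borel--Cantelli lemma.

By Birkhoff's theorem, for almost every $y$ there are times $m=m(n)=n/2+o(n)$ with
$\sigma^my\in Y$. Let $E_n\in\Sigma$ and $\xi=\Psi_0$ correspond to $\sigma^my$.
Write $S^n_{E_n,V}(y)=B_2B_1$, where $B_1$ is the product of the first $m$
matrices. Then $|B_1^{-1}\xi|\le Ce^{-am}$ and $|B_2\xi|\le Ce^{-a(n-m)}$. Insert
between the two factors the orthogonal projections onto $\xi$ and $\xi^\perp$.
Since $|B_1^{\mathsf T}\xi^\perp|=|B_1^{-1}\xi|$, we obtain from \eqref{eq:up}
\[
\|B_2B_1\|\le|B_2\xi|\,\|B_1\|+\|B_2\|\,|B_1^{-1}\xi|\le e^{\eps n/2+o(n)}.
\]
The product rule and \eqref{eq:up} also give
$\|\partial_ES^n_{E,V}(y)\|\le e^{(a+\eps)n+o(n)}$ on $I$. The mean value
inequality now yields the required bound. It involves only $y_1,\dots,y_n$, so it
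holds for almost every one-sided sequence.
\end{proof}

To make the dimension small we need a large exponent. Stronger statements are
known \cite{MM}, but the following is enough.

\begin{lemma}\label{le:large}
For $V\ge5$ we have $\max_{|E|\le2}L(E,V)\ge\frac12\log(V-4)-1$.
\end{lemma}

\begin{proof}
The upper left entry of $S^n_{E,V}(y)$ is $\prod_{j=1}^n(E-x_j)$, where the $x_j$
are the eigenvalues of the restriction of $\mathcal H_y$ to $[1,n]$. By Weyl's
inequality at least $y_1+\dots+y_n$ of them are at most $2-V$. The mean of
$\log|E-x|$ over $E\in[-2,2]$ is at least $-1$ for every real $x$, and at least
$\log(V-4)$ if $x\le2-V$. Hence the mean of $\frac1n\log\|S^n_{E,V}(y)\|$ over $E$
and $y$ is at least $\frac12\log(V-4)-1$. Let $n\to\infty$.
\end{proof}

\subsection{A change of parameter}

\begin{lemma}\label{le:rep}
Let $J$ be a compact interval, $r\ge1$ an integer and $0<\tau<1/r$. Let
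$\Sigma\subset J$ be a non-empty compact set of upper box dimension less than
$\tau$. There is an increasing, absolutely continuous homeomorphism $h$ of $J$ onto
an interval such that $h^{-1}$ is $C^r$, $h'$ is bounded on compact subsets of
$J\setminus\Sigma$, and, for some $c>0$,
\begin{equation}\label{eq:h}
|h(t)-h(E)|\ge c\,|t-E|^\tau\qquad(E\in\Sigma,\ t\in J).
\end{equation}
\end{lemma}

\begin{proof}
Let $D$ be a regularized distance to $\Sigma$ \cite[Chapter VI, \S2]{St}. This means
that $D\asymp\operatorname{dist}(\cdot,\Sigma)$, that $D$ is $C^\infty$ off
$\Sigma$, and that $|D^{(i)}|\le C_iD^{1-i}$. For some $s<\tau$ and all
$\delta\le1$, the $\delta$-neighborhood of $\Sigma$ has length $O(\delta^{1-s})$.
Summing over dyadic $\delta$ shows that $D^{\tau-1}$ is integrable on $J$. Let $h$
be a primitive of $D^{\tau-1}$. Then \eqref{eq:h} follows from $D(t)\le C|t-E|$.

Let $g=h^{-1}$. Off $h(\Sigma)$ we have $g^{(j)}=G_j\circ g$, where
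$G_1=D^{1-\tau}$ and $G_{j+1}=G_j'G_1$. By induction on $j$,
$|G_j^{(i)}|\le C_{i,j}D^{1-j\tau-i}$ for all $i\ge0$. So for $j\le r$ the function
$G_j$ extends continuously by zero to $\Sigma$. If $\theta_*\in h(\Sigma)$, then
\eqref{eq:h} gives
\[
|g(\theta)-g(\theta_*)|\le C|\theta-\theta_*|^{1/\tau},\qquad
|G_j(g(\theta))|\le C|\theta-\theta_*|^{1/\tau-j}\quad(1\le j\le r-1).
\]
All these exponents exceed $1$, so these functions have derivative zero at
$\theta_*$. Therefore $g^{(j)}=G_j\circ g$ everywhere for $j\le r$, and $g$ is
$C^r$.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:A}}

If $A$ is $C^\infty$, put $b=1$. If $A$ is Lipschitz and $\lambda>0$, take $\alpha$
from Lemma~\ref{le:nc} with $a=\min\lambda$, and put $b=\min\{1,\alpha/2\}$. In the
second case
\begin{equation}\label{eq:mom}
\sup_{\theta,\,\xi,\,n}\int\Big(\frac{\|A^n_\theta\|}{|A^n_\theta\xi|}\Big)^b d\nu<\infty .
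\end{equation}
The main step is the following estimate. For $b=1$ it implies
\eqref{eq:sublevel}, by Markov's inequality.

\begin{proposition}\label{pr:key}
In both cases, for $\nu$-almost every $y$,
\[
\limsup_{n\to\infty}\frac1n\log
\int_\Theta\Big(\frac{e^{n\lambda(\theta)}}{\|A^n_\theta(y)\|}\Big)^b d\theta\le0 .
\]
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$. We use $N$ blocks of length $m$, where $N$ will be fixed in
terms of $\eps$, and $m\to\infty$. Cut $\Theta$ into at most $Ce^{3k\Lambda m}$
boxes $Q$ of diameter at most $e^{-3\Lambda m}$. Let $\theta_Q$ be the center of
$Q$ and put $\lambda_Q=\lambda(\theta_Q)$. The Lipschitz constant of
$\theta\mapsto A^m_\theta(y)$ is at most $Cme^{\Lambda m}$. So for large $m$,
\begin{equation}\label{eq:freeze}
|A^m_\theta(y)v|\ge\tfrac12|A^m_{\theta_Q}(y)v|
\qquad(\theta\in Q,\ y\in\Omega,\ v\in\R^2).
\end{equation}

Consider a box with $\lambda_Q\ge\eps$. For $0\le j\le N$ define
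\[
v_j(\theta)=A^{jm}_\theta(y)e_1,\qquad
W_j=\int_Q|v_j(\theta)|^{-b}\,d\theta,\qquad
B_j=A^m_{\theta_Q}(\sigma^{jm}y).
\]
We always have $W_{j+1}\le e^{\Lambda m}W_j$, and \eqref{eq:freeze} gives
\begin{equation}\label{eq:step}
W_{j+1}\le2\int_Q|B_jv_j(\theta)|^{-b}\,d\theta .
\end{equation}
Call the step $j<N$ \emph{bad} if $W_{j+1}>e^{(3\eps-b\lambda_Q)m}W_j$. This event
depends only on the first $(j+1)m$ letters.

\begin{claim}
There is $c>0$, depending on $\eps$ but not on $N$, with the following property.
For $m\ge m_0(\eps,N)$, every box with $\lambda_Q\ge\eps$ and every $j<N$, the
conditional probability that step $j$ is bad, given the first $jm$ letters, is at
most $e^{-cm}$.
\end{claim}

To prove the claim, fix the first $jm$ letters. This fixes $v_j$ and $W_j$. By
\eqref{eq:cond}, the conditional law of $B=B_j$ is at most $K$ times the law of
$A^m_{\theta_Q}$. By Lemma~\ref{le:ld}(a),
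\begin{equation}\label{eq:good1}
\|B\|\ge e^{(\lambda_Q-\eps)m}
\end{equation}
except with conditional probability $Ce^{-c_1m}$, where $c_1=c_1(\eps)>0$. Put
$H=e^{\eps m}$.

\smallskip
\emph{The Lipschitz case.} By \eqref{eq:mom} and Fubini's theorem, the quantity
$\|B\|^b\int_Q|Bv_j|^{-b}d\theta$ has conditional expectation at most $CW_j$. So it
is at most $HW_j$, except with conditional probability $C/H$. Together with
\eqref{eq:step} and \eqref{eq:good1} this gives
$W_{j+1}\le2e^{(2\eps-b\lambda_Q)m}W_j$. The claim follows.

\smallskip
\emph{The $C^\infty$ case.} Here $b=1$. By the product rule, the derivatives of
$v_j$ of order $N+1$ are bounded by $C_Nm^{N+1}e^{N\Lambda m}$. Let $p$ be the
Taylor polynomial of $v_j$ of degree $N$ at $\theta_Q$. Since
$|v_j|\ge e^{-N\Lambda m}$, for large $m$ we have on $Q$
\[
|v_j-p|\le C_Nm^{N+1}e^{-(2N+3)\Lambda m}\le\tfrac12e^{-2\Lambda m}|v_j| .
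\]
Hence $\frac12|v_j|\le|p|\le\frac32|v_j|$. As $\|B^{\pm1}\|\le e^{\Lambda m}$, we
also have $|Bp|\le\frac32|Bv_j|$. Let $\mathfrak m$ be the measure associated with
$p$ in Lemma~\ref{le:tame}. Then \eqref{eq:step} gives
\begin{equation}\label{eq:step2}
W_{j+1}\le3\int_{\PP}\frac{d\mathfrak m(\xi)}{|B\xi|},
\qquad\text{and}\qquad \mathfrak m(\PP)\le2W_j .
\end{equation}
Apply that lemma with $T=N\Lambda m+1$. It gives a set $X$ with at most $C_Nm$
points, chosen as a function of the first $jm$ letters.

Take $\alpha=\alpha(\eps)$ from Lemma~\ref{le:nc} with $a=\eps$. Then
\begin{equation}\label{eq:good2}
|B\xi|\ge2\|B\|/H\qquad\text{for all }\xi\in X,
\end{equation}
except with conditional probability $C_Nm\,e^{-\alpha\eps m}$.

Assume \eqref{eq:good1} and \eqref{eq:good2}. Within distance $1/H$ of $X$ we have
$|B\xi|\ge\|B\|/H$. Elsewhere $\mathfrak m\le2H\mathfrak m(\PP)\,d\xi$. If $\phi$ is
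the angle between $\xi$ and the most contracted direction of $B$, then
$|B\xi|\ge\max\{\|B\||\sin\phi|,\|B\|^{-1}\}$. Therefore
\[
\int_{\PP}\frac{d\xi}{|B\xi|}\le\frac{C(1+\log\|B\|)}{\|B\|}\le\frac{Cm}{\|B\|}.
\]
Inserting these bounds in \eqref{eq:step2}, we get
\[
W_{j+1}\le\frac{CmH}{\|B\|}\,W_j\le Cm\,e^{(2\eps-\lambda_Q)m}W_j .
\]
For large $m$ the step is not bad. So the conditional probability of a bad step is
at most $Ce^{-c_1m}+C_Nm\,e^{-\alpha\eps m}$. Only the prefactor depends on $N$, and
the claim holds with $c=\frac12\min\{c_1,\alpha\eps\}$.

\smallskip
\emph{Conclusion.} Fix $N$ with $c\eps N>3k\Lambda$. By \eqref{eq:count}, the
probability that some box with $\lambda_Q\ge\eps$ has at least $\eps N$ bad steps
is at most
\[
Ce^{3k\Lambda m}\,2^Ne^{-c\eps Nm}.
\]
This is summable in $m$. A bad step multiplies $W_j$ by at most
$e^{\Lambda m}\le e^{(2\Lambda-b\lambda_Q)m}$. Hence, for almost every $y$, all
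large $m$ and all such boxes,
\[
W_N\le\Leb(Q)\exp\big((3\eps+2\Lambda\eps-b\lambda_Q)Nm\big).
\]
Given a large $n$, take $m=\lfloor n/N\rfloor$. Then
$\|A^n_\theta(y)\|\ge e^{-\Lambda N}|v_N(\theta)|$. By uniform continuity,
$\lambda\le\lambda_Q+\eps$ on each box $Q$. On the boxes with $\lambda_Q<\eps$ the
integrand in the proposition is at most $e^{2\eps n}$. Summing over all boxes, we
find that the upper limit is at most $(4+2\Lambda)\eps$. Let $\eps\to0$ along a
sequence.
\end{proof}

To prove Theorem~\ref{thm:A} it is enough to show that, for almost every $y$, all
$\beta\le b$ and all non-empty relatively open $U$,
\begin{equation}\label{eq:Z}
\lim_{n\to\infty}\frac1n\log Z^\beta_n(U,y)=-\inf_U\beta\lambda .
\end{equation}
The prior density is bounded, so
\[
Z_n^\beta(U,y)\le Ce^{-n\inf_U\beta\lambda}
\int_\Theta\Big(\frac{e^{n\lambda(\theta)}}{\|A^n_\theta(y)\|}\Big)^\beta d\theta .
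\]
The last integral is at most $e^{o(n)}$. For $0\le\beta\le b$ this follows from
Proposition~\ref{pr:key} and the inequality $x^\beta\le1+x^b$. For $\beta<0$ it
follows from Lemma~\ref{le:ld}(b) and the Borel--Cantelli lemma.

For the lower bound we use the theorems of Kingman and Fubini. For almost every
$y$ they give $\frac1n\log\|A^n_\theta(y)\|\to\lambda(\theta)$ for almost every
$\theta$. Let $U'\subset U$ be non-empty and relatively open. By Jensen's
inequality and bounded convergence,
\[
\liminf_{n\to\infty}\frac1n\log Z^\beta_n(U,y)
\ge-\frac1{\Pi_0(U')}\int_{U'}\beta\lambda\,d\Pi_0 .
\]
Shrinking $U'$ to an arbitrary point of $U$ and using the continuity of $\lambda$,
we obtain \eqref{eq:Z}. None of the exceptional sets depends on $\beta$ or $U$.
\qed

\subsection{Proof of Theorem~\ref{thm:B}}

Put $\tau=\min\{1/(r+1),\beta_0/8\}$. By Lemma~\ref{le:large} there are $V>0$ and
$E_*\in[-2,2]$ with $L(E_*,V)>4/\tau$. Choose $a$ with
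$a<L(E_*,V)<(1+\tau)a$, so that $a>2/\tau$. Choose a non-degenerate compact
interval $I=[t_-,t_+]\subset[-2,2]$ on which $a<L(\cdot,V)<(1+\tau)a$. Apply
Proposition~\ref{pr:res} with $\eps=\tau a$. It gives a set $\Sigma\subset I$ of
upper box dimension at most $(2\log2)/a<\tau$.

By \eqref{eq:curve} there is a first $t_0>t_+$ with $L(\gamma_V(t_0))=a/2$. Let $h$
be given by Lemma~\ref{le:rep} for $J=[t_-,t_0]$ and $\Sigma$. Define
\[
\Theta=h(J),\qquad A_\theta=S_{\gamma_V(h^{-1}(\theta))},\qquad\theta_0=h(t_0).
\]
This family is injective, irreducible and $C^r$. Its exponent has minimum $a/2$,
attained only at $\theta_0$.

For almost every $y$ and all large $n$, the conclusion of Proposition~\ref{pr:res}
holds on a subinterval of $I$ of length $e^{-an}$ with endpoint $E_n\in\Sigma$. By
\eqref{eq:h}, the image of this interval under $h$ has length at least
$ce^{-\tau an}$. So for $0<\beta\le1$,
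\[
Z_n^\beta(\Theta,y)\ge c'e^{-\tau an}e^{-2\beta\tau an}\ge c'e^{-3\tau an}.
\]

On the other hand, $\{\lambda\le2\lambda(\theta_0)\}=h(F)$, where
$F=\{t\in J:L(\gamma_V(t))\le a\}$. The set $F$ is compact and disjoint from $I$, so
$h'$ is bounded on it. Change variables and apply \eqref{eq:Z} to the $C^\infty$
family $t\mapsto S_{\gamma_V(t)}$ on $J$. For $0<\beta\le1$ we obtain
\[
Z_n^\beta(h(F),y)\le C\int_J\|S^n_{\gamma_V(t)}(y)\|^{-\beta}\,dt
=e^{-\beta an/2+o(n)}.
\]
For $\beta\in[\beta_0,1]$, the upper limit in Theorem~\ref{thm:B} is therefore at
most $(3\tau-\beta_0/2)a\le-\beta_0a/8$. \qed

\begin{remark}
In the variable $t$, this example is a $C^\infty$ family whose prior density is
proportional to $h'$. That density is integrable and bounded below, but unbounded.
So in Theorem~\ref{thm:A} it is not enough to assume that the prior is equivalent
to Lebesgue measure.
\end{remark}

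\subsection{Proof of Theorem~\ref{thm:C}}

Let $\lambda_1=\min_{|E|\le2}L(E,1)$, which is positive by Theorem~\ref{th:loc}.
Choose $\lambda_0$ with $\lambda_1/\beta_0<\lambda_0<\lambda_1$. By
\eqref{eq:curve} there is a first $\theta_0>2$ with
$L(\gamma_1(\theta_0))=\lambda_0$. Put $\Theta=[-2,\theta_0]$ and
$A_\theta=S_{\gamma_1(\theta)}$. This family is injective, irreducible and
$C^\infty$, and $\theta_0$ is the only minimizer of its exponent.

For small $\eps>0$, apply Proposition~\ref{pr:res} with $a=\lambda_1-\eps/2$ to a
short interval containing a minimizer of $L(\cdot,1)$ on $[-2,2]$. It gives
$Z_n^\beta(\Theta,y)\ge c\,e^{-(a+2\beta\eps)n}$ for large $n$. Let $\eps\to0$ along
a sequence. For almost every $y$ and all $\beta>0$ we get
\begin{equation}\label{eq:low}
\liminf_{n\to\infty}\frac1n\log Z_n^\beta(\Theta,y)\ge-\lambda_1 .
\end{equation}

Write $\gamma_1(\theta)=(E(\theta),V(\theta))$. By continuity of $L$ there are
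$E'\in(2,E(\theta_0))$ and $V'\in(0,V(\theta_0))$ with
$\beta_0L(E',V')>\lambda_1$. The set
\[
U=\{\theta\in\Theta:E(\theta)>E',\ V(\theta)>V'\}
\]
is a neighborhood of $\theta_0$. By the monotonicity in \eqref{eq:cone},
\[
\|A^n_\theta(y)\|\ge2^{-1/2}\,|S^n_{E',V'}(y)e_1|\qquad(\theta\in U).
\]
By Lemma~\ref{le:ld}(a), the right-hand side is almost surely at least
$e^{nL(E',V')-o(n)}$. Together with \eqref{eq:low}, this gives
\[
\limsup_{n\to\infty}\frac1n\log\Pi_n^\beta(U\mid y)\le\lambda_1-\beta L(E',V')<0
\]
for every $\beta\ge\beta_0$. \qed

\end{document}
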